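# The Price of Locality in Dynamic Network Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed online resource allocation, costs and demands drift adversarially, decisions precede observations, and messages advance one hop per slot. This paper determines the best possible performance in this setting, up to absolute constants, on every communication graph. Let $V$ be the accumulated variation of the data over $T$ slots, $Q$ the backlog allowed to the online policy, and $B$ the backlog allowed to a clairvoyant benchmark. The case $B=0$ corresponds to dynamic regret plus dynamic fit. The minimax optimality gap is proved to be $\Theta(L^\star V)$. Here $L^\star$ is an explicit function of $T,V,Q,B$ and of the bandwidth that can be packed along paths with distant endpoints. The upper bound is attained by a saddle-point method run on a copy of the network whose links are stretched according to a linear program. It requires no Slater condition. The lower bound holds for all randomized policies, even with unlimited messages and computation. On large symmetric networks with variation $T^\beta$ per edge, the optimal gap per edge for $B=0$ is of order $T^{(1+\beta)/2}$ with bounded buffers and $T^{\max\{\beta,(1+\beta)/3\}}$ with unlimited buffers. Both rates are attained by sending one scalar each way per link and slot.

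## I. Introduction

Online convex optimization (OCO) evaluates sequential decisions without a statistical model of the environment [2]. Two refinements make it suitable for networks: benchmarks that move with the environment [3], and constraints that need only hold in the long term [4]. Chen, Ling and Giannakis [1] combined the two. They bounded the *dynamic regret* and *dynamic fit* of a modified online saddle-point (MOSP) method and gave a one-hop implementation for network resource allocation. They also raised the question of the gap to the offline optimum.

Later work improved the upper bounds [5], [6] and extended them to other distributed models [7]. For example, [6] obtains regret $O(\max\{\sqrt{TV_x},V_g\})$ and violation $O(\max\{\sqrt T,V_g\})$ without Slater's condition, where $V_x$ and $V_g$ are the variations of the minimizers and of the constraints. For time-invariant networks, a one-hop method has vanishing average gap and bounded queues [10]. For arbitrary sample paths with the current state observed, drift-plus-penalty trades cost against backlog [8], [9]. Benchmarks with limited backlog, and lower bounds for them, appear in [9]. Limits on trading with storage under i.i.d. prices are studied in [21].

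These results do not say what distributed operation costs. A central controller can simply replay the optimum of the previous slot, and its loss is then proportional to the variation of the data. The real obstacle is that distant data arrive late. Locality has been quantified for static linear programs [12], and for smooth, strongly convex online problems without flow constraints, where distant data have exponentially small influence [11]. Network flows have no such decay, since one distant price can reverse the best route. They also have queues, which let a site postpone a decision until the news arrives.

**Table I. Closest earlier work**

| Reference | Benchmark | Limited communication | Tight on every graph |
|---|---|---|---|
| [1], [7] | Dynamic | Yes | No |
| [5], [6] | Dynamic | No | No |
| [8], [9] | Look-ahead or offline | No | No |
| [10] | Static optimum | Yes | No |
| [11] | Offline | Yes | No |
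| This work | Dynamic and offline | Yes | Yes |

The present paper finds the exact order of the tradeoff among cost, backlog and locality. Optimality is meant graph by graph, in the spirit of [13]. The contributions are as follows.

- **c1)** We develop a stretched saddle-point (SSP) method whose guarantee depends on the graph only through a fractional path packing (Theorem 1).
- **c2)** We prove a matching lower bound for all local policies (Theorem 2). This gives the minimax gap for every graph, horizon, variation and pair of backlog budgets (Theorem 3).
- **c3)** We derive closed-form rates for symmetric networks, where a simple one-hop recursion is optimal. We also obtain the minimax gap of a central controller to the offline optimum (Corollaries 1 and 2).

*Outline.* Section II gives the model and the metrics. Section III presents SSP and the main theorems, and Section IV applies them. Section V concludes. The longer proofs are in the Appendix.

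*Notation.* Vector inequalities and $[\cdot]^+$ are entry-wise, and $[\cdot]_0^\Lambda$ is projection onto $[0,\Lambda]$. For a function, $\|\cdot\|_\infty$ is the supremum norm on its domain. The symbol $\asymp$ denotes equality up to absolute constant factors.

## II. Online Resource Allocation with Local Information

### A. Problem formulation

Let $\mathcal G$ be a finite connected undirected graph, whose vertices are called *sites*. Its hop distance is $d(u,v)$ and its diameter is $D$. Edge $e$ has bandwidth $c_e>0$, and $C:=\sum_e c_e$.

A *deployment* on $\mathcal G$ consists of finitely many queues and links.

- Each queue is located at a site. A site may hold several queues, for instance one per traffic class.
- Link $a$ has capacity $\bar x^a>0$ and leaves a queue, whose site *owns* the link. It either enters another queue or is an *exit*, which serves workload.
- A link between different sites is *crossing*. Those sites must be adjacent, and the crossing links over edge $e$ have total capacity at most $c_e$.

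Let $\mathbf A$ be the queue-link incidence matrix, with $+1$ for entering and $-1$ for leaving. Let $\mathcal X:=\prod_a[0,\bar x^a]$.

In slot $t=1,\dots,T$, flows $\mathbf x_t\in\mathcal X$ are chosen. Nature then reveals arrivals $\mathbf b_t\ge\mathbf 0$ and a cost $f_t(\mathbf x)=\sum_a f_t^a(x^a)$, where each $f_t^a$ is convex and continuous. The queues evolve as in [1], except that an amount $\mathbf o_t\geq \mathbf 0$ may overflow:

$$\mathbf q_{t+1}=[\mathbf q_t+\mathbf A\mathbf x_t+\mathbf b_t]^+-\mathbf o_t\ge\mathbf 0,\qquad \mathbf q_1=\mathbf 0.\tag{1}$$

Workload that overflows or remains at the end is charged a fixed price $\Lambda>0$ per unit:

$$\mathrm{Cost}:=\sum_{t=1}^T\big(f_t(\mathbf x_t)+\Lambda\|\mathbf o_t\|_1\big)+\Lambda\|\mathbf q_{T+1}\|_1.\tag{2}$$

The *data* of a site are the costs of its links and the arrivals at its queues. All sites know the deployment and some initial data $(f_0,\mathbf b_0)$, which may be zero. Neighbors exchange messages once, at the end of each slot. Accordingly, a policy is *local* if the slot-$t$ flows owned by $v$ use the slot-$t'$ data of $u$, for $t'\ge1$, only when

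$$t'\le t-\max\{1,d(u,v)\}.\tag{3}$$

Shared randomness is allowed. Overflow decisions need only be causal.

### B. Performance and backlog metrics

Following [3] for the costs and [1] for the constraints, define the accumulated variation

$$V_T:=\sum_{t=1}^T\Big(\sum_a\|f_t^a-f_{t-1}^a\|_\infty+\Lambda\|\mathbf b_t-\mathbf b_{t-1}\|_1\Big).\tag{4}$$

Given a known vector $\mathbf B\ge\mathbf 0$, let $\mathrm{OPT}$ be the least value of (2) over clairvoyant schedules with $\mathbf q_t\le\mathbf B$ for all $t$. The *optimality gap* is $\mathrm{Gap}:=\mathrm{Cost}-\mathrm{OPT}$.

The metrics of [1] correspond to $\mathbf B=\mathbf 0$. Suppose that each slot has a minimizer $\mathbf x_t^*$ of $f_t$ on $\{\mathbf x\in\mathcal X:\mathbf A\mathbf x+\mathbf b_t\le\mathbf 0\}$. By (1), $\sum_t(\mathbf A\mathbf x_t+\mathbf b_t)\le\mathbf q_{T+1}+\sum_t\mathbf o_t$. Hence

$$\underbrace{\sum_t\big(f_t(\mathbf x_t)-f_t(\mathbf x_t^*)\big)}_{\mathrm{Reg}}+\Lambda\underbrace{\Big\|\Big[\sum_t(\mathbf A\mathbf x_t+\mathbf b_t)\Big]^+\Big\|_1}_{\mathrm{Fit}}\le\mathrm{Gap}.\tag{5}$$

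The fit is measured here in the $\ell_1$-norm, which dominates the $\ell_2$-norm used in [1].

For $T\ge2$, $V>0$, $Q\in[0,\infty]$ and $B\ge0$, the quantity to be determined is

$$\mathrm{Gap}^\star:=\sup_{\substack{\text{deployment},\ f_0,\ \mathbf b_0\\ \|\mathbf B\|_1\le B}}\ \ \inf_{\substack{\text{local policy}\\ \|\mathbf q_t\|_1\le Q,\ \forall t}}\ \ \sup_{V_T\le V}\ \mathbb E[\mathrm{Gap}].\tag{6}$$

Call a simple path in $\mathcal G$ *$L$-far* if its endpoints are at hop distance at least $L$. By linear programming duality,

$$\begin{aligned}N(L)&:=\max_{\boldsymbol\phi\ge\mathbf 0}\Big\{\sum_{P\ L\text{-far}}\phi_P:\ \sum_{P\ni e}\phi_P\le c_e\ \text{ for all }e\Big\}\\&\phantom{:}=\min_{\mathbf w\ge\mathbf 0}\Big\{\sum_ec_ew_e:\ \sum_{e\in P}w_e\ge1\ \text{ for all $L$-far }P\Big\}.\end{aligned}\tag{7}$$

This is the fractional multicut [15] of the pairs at distance at least $L$. It is at most $C/L$, and it vanishes for $L>D$. Set

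$$S_L:=LN(L)+B,\qquad\theta_L:=\min\Big\{1,\ \frac{S_L}{Q}+\sqrt{\frac LT}\Big\},\qquad E_L:=\frac{\Lambda\theta_LS_LT}{L}.\tag{8}$$

Ratios with denominator $Q=0$ are read as $+\infty$.

Coordinating over $L$ hops and $L$ slots will cost about $LV$, because the data used are stale. Failing to coordinate beyond that range will cost about $E_L$. The **coordination radius** $L^\star$ balances the two. It is the least $L\in\{1,\dots,\lfloor T/2\rfloor\}$ with $E_L\le LV$, and it is $\lfloor T/2\rfloor$ if there is no such $L$.

## III. Stretched Saddle-Point (SSP) Method

### A. Algorithm development

SSP has a parameter $\theta\in(0,1]$ and positive integer parameters $L$, $m$ and $\{n_e\}$, which must satisfy

$$\sum_{e\in P}n_e\ge m\quad\text{for every $L$-far path }P.\tag{9}$$

Time is divided into $K:=\lceil T/L\rceil$ frames of $L$ slots, the last possibly shorter. Frame $k$ is assigned the $m$ iterations $\tau=(k-1)m+1,\dots,km$. These use the data of slot $t_k:=\max\{0,(k-2)L+1\}$.

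Put $n_a:=n_e$ for a crossing link over $e$, and $n_a:=0$ for all other links. Each link is replaced by a chain of copies $z^{a,0},\dots,z^{a,n_a}\in[0,\bar x^a]$. The tail sees the first copy and the head sees the last. For $1\le j\le n_a$, the residual $r^{a,j}(\mathbf z):=z^{a,j-1}-z^{a,j}$ has a multiplier $\lambda^{a,j}$. Queue $i$ also has a storage rate $s^i\in[-B^i/L,B^i/L]$, with price $\pi^i$.

The objective of frame $k$ is

$$F_k(\mathbf z,\mathbf s):=\sum_af_{t_k}^a(z^{a,0})+\Lambda\sum_i\Big[b_{t_k}^i+\sum_{a\text{ into }i}z^{a,n_a}-\sum_{a\text{ out of }i}z^{a,0}-s^i\Big]^+.\tag{10}$$

Let $\mu_a:=\theta\Lambda/\bar x^a$ and $\|\mathbf z\|_\mu^2:=\sum_{a\text{ crossing}}\mu_a\sum_{j=0}^{n_a}(z^{a,j})^2$. Iteration $\tau$ of frame $k$ is

$$(\mathbf z_\tau,\mathbf s_\tau)\in\arg\min_{\mathbf z,\mathbf s}\ F_k(\mathbf z,\mathbf s)+\boldsymbol\pi_k^\top\mathbf s+(2\boldsymbol\lambda_\tau-\boldsymbol\lambda_{\tau-1})^\top\mathbf r(\mathbf z)+2\|\mathbf z-\mathbf z_{\tau-1}\|_\mu^2,\tag{11}$$

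$$\lambda_{\tau+1}^{a,j}=\big[\lambda_\tau^{a,j}+\mu_ar^{a,j}(\mathbf z_\tau)\big]_0^\Lambda.\tag{12}$$

The minimization is over the boxes above. It separates into one block per site and one scalar problem per interior copy. Each block breaks ties by a fixed rule.

Let $(\bar{\mathbf z}_k,\bar{\mathbf s}_k)$ be the average of the $m$ iterates of frame $k$. Storage prices are updated once per frame:

$$\pi_{k+1}^i=\big[\pi_k^i+\gamma_i\bar s_k^i\big]_0^\Lambda,\qquad\gamma_i:=\theta\Lambda L/B^i.\tag{13}$$

If $B^i=0$, then $s^i$ and $\pi^i$ stay at zero and all terms involving them are omitted. Finally, queue $i$ is given a buffer of size

$$h^i:=\frac1\theta\Big(B^i+\frac Lm\sum_{a\text{ into }i}n_a\bar x^a\Big).\tag{14}$$

> **Algorithm 1: SSP**
> 1. Initialize $\mathbf z_0,\boldsymbol\lambda_0,\boldsymbol\lambda_1,\boldsymbol\pi_1$ at zero.
> 2. At the start of frame $k$, run its $m$ iterations (11)–(12), and then (13).
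> 3. Play $x_t^a=\bar z_k^{a,0}$ throughout the frame.
> 4. In each slot, let queue $i$ overflow whatever exceeds $h^i$.

**Remark 1.** The extrapolated multiplier in (11) comes from Chambolle and Pock [14]. Yu and Neely [10] use the same device in static networks. Comparison with a batchwise constant benchmark follows [3], and treating a link as a transmission line recalls [16].

The new element is the stretching. Information moves one copy per iteration, so under (9) it travels about $L$ hops per frame at most, however large $m$ is. Links with small $n_e/m$ are thus coordinated almost exactly and need almost no buffer. This uses a fractional solution of (7) directly and avoids the logarithmic loss of rounding it to a cut.

### B. Performance analysis

Write $M:=\frac Lm\sum_an_a\bar x^a$ and $S:=M+\|\mathbf B\|_1$.

**Theorem 1.** *SSP is a local policy. On every input, $\|\mathbf q_t\|_1\le S/\theta$ for all $t$, and*

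$$\mathrm{Gap}\le4LV_T+4\theta\Lambda SK+\Lambda S/\theta.\tag{15}$$

*If the same flows are used with buffers of size zero, (15) holds with its last term multiplied by $T/L$.*

*Proof.* See Appendix A. ∎

The next theorem applies to every local policy.

**Theorem 2.** *We have $\mathrm{Gap}^\star\ge V/2$, and for every integer $1\le L\le T/2$,*

$$\mathrm{Gap}^\star\ge2^{-18}\min\{LV,E_L\}.\tag{16}$$

*Both bounds remain true if policies need only satisfy $\frac1T\sum_{t=1}^T\mathbb E\|\mathbf q_t\|_1\le Q$. For $B=0$ and $Q=\infty$, they also hold with $\mathrm{Reg}+\Lambda\,\mathrm{Fit}$ in place of $\mathrm{Gap}$, on inputs that are feasible in every slot.*

*Proof.* See Appendix B. ∎

The inputs behind (16) have constant arrivals and linear costs with slopes in $[0,\Lambda]$. Together, the two theorems give the main result.

**Theorem 3.** *For every graph $\mathcal G$, all bandwidths, and all $T\ge2$, $V>0$, $\Lambda>0$, $Q\in[0,\infty]$ and $B\ge0$,*

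$$2^{-19}\,L^\star V\ \le\ \mathrm{Gap}^\star\ \le\ 11\,L^\star V.\tag{17}$$

*Proof.* If $L^\star=1$, the lower bound follows from $\mathrm{Gap}^\star\ge V/2$. Otherwise $L=L^\star-1\ge L^\star/2$ satisfies $E_L>LV$, and (16) applies.

For the upper bound, fix $L\le T/2$. Let $\mathbf w$ be optimal in (7), and set $n_e:=\lfloor mw_e\rfloor+1$. Then (9) holds and $S\le S_L+LC/m$. Take $\theta:=\min\{1,S/Q+\sqrt{L/T}\}$.

If $\theta<1$, use the buffers (14). Their total is $S/\theta\le Q$, and $1/\theta\le\theta T/L$. If $\theta=1$, use zero buffers. Since $K\le3T/(2L)$, in both cases Theorem 1 gives $\mathrm{Gap}\le4LV+7\theta\Lambda ST/L$. The product $\theta S$ is continuous and nondecreasing in $S$, so letting $m\to\infty$ yields

$$\mathrm{Gap}^\star\le4LV+7E_L.$$

This proves (17) when $E_{L^\star}\le L^\star V$.

In the remaining case, $L^\star=\lfloor T/2\rfloor\ge T/3$. Let

$$G_t(\mathbf x):=f_t(\mathbf x)+\Lambda\|[\mathbf A\mathbf x+\mathbf b_t]^+\|_1.$$

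Always playing a minimizer of $G_0$, with zero buffers, costs at most $T\min G_0+TV$. Any schedule costs at least $\sum_tf_t(\mathbf x_t)+\Lambda\,\mathrm{Fit}$, which by convexity is at least $T\min G_0-TV$. The gap is therefore at most $2TV\le6L^\star V$. ∎

By (5) and Theorem 2, the case $B=0$, $Q=\infty$ of (17) also determines the minimax value of $\mathrm{Reg}+\Lambda\,\mathrm{Fit}$.

### C. Beyond worst-case deployments

Definition (6) takes the worst deployment on $\mathcal G$. Little changes if the deployment is fixed. Suppose $\mathcal G$ has at least two sites. Its *plain deployment* has one queue per site, two opposite links of capacity $c_e/2$ per edge, and an exit of capacity $\sum_{e\ni v}c_e$ at each site $v$.

For $\omega\ge1$, call $\mathcal G$ *$\omega$-decomposable* if, for each $\Delta>0$, there is a random partition of its sites with two properties:

- every cluster has diameter at most $\Delta$ in the metric $d$;
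- each ball of radius $\Delta/\omega$ lies in a single cluster with probability at least $1/2$.

Every graph with $n$ sites is $O(\log n)$-decomposable [19]. Graphs that exclude a fixed minor, such as planar graphs, are $O(1)$-decomposable [20].

**Proposition 1.** *Let $B=0$ and let $\mathcal G$ be $\omega$-decomposable. With the deployment in (6) fixed to be the plain one, the minimax gap lies between $cL^\star V/\omega$ and $11L^\star V$, where $c>0$ is an absolute constant.*

*Proof.* See Appendix C. ∎

## IV. Application to Network Resource Allocation

### A. A one-hop recursion

Take $L=m=n_e=1$ and $\mathbf B=\mathbf 0$. In each slot, a site solves its block of (11) using its own data from the previous slot. The two ends of each crossing link then exchange their copies, and both perform (12). As with distributed MOSP, the messages are scalars and no knowledge of the global topology is needed.

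**Corollary 1.** *For any $\theta\in(0,1]$, this recursion keeps $\|\mathbf q_t\|_1\le C/\theta$. Simultaneously for all horizons and inputs,*

$$\mathrm{Gap}\le3V_T+6\sqrt{\theta\Lambda CTV_T}+5\Lambda C/\theta.\tag{18}$$

*Proof.* We use inequality (25) of Appendix A. Here $M\le C$, $\sum_t\rho_t=V_T$, and $F_t(\mathbf u,\mathbf 0)=G_{t-1}(\mathbf u)$.

Split time into batches of $R$ slots. On the batch following slot $t_0$, let $\mathbf u_t$ be a fixed minimizer of $G_{t_0}$. Then $G_{t-1}(\mathbf u_t)-\min G_t$ is at most twice the variation within that batch. Since $\mathrm{OPT}=\sum_t\min G_t$, we obtain

$$\mathrm{Gap}\le(2R+1)V_T+4\theta\Lambda C\lceil T/R\rceil+\Lambda C/\theta.$$

Choose $R=\lceil\sqrt{2\theta\Lambda CT/V_T}\rceil$. If $V_T=0$ take $R=T$, and if $C=0$ take $R=1$. ∎

### B. Revisiting the cost-delay tradeoff

For $X>0$, define

$$\Gamma(X):=V+X\sqrt{\frac{\Lambda TV}{Q+X}}+\big(\Lambda^2X^2TV\big)^{1/3}.\tag{19}$$

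**Corollary 2.**

*(i) Let $B=0$, and let $\mathcal G$ be an edge-transitive graph with equal bandwidths and $D\ge1$, such as a cycle, a square torus or a hypercube. Then*

$$\mathrm{Gap}^\star\asymp\min\{DV,\ TV,\ \Gamma(C)\}.$$

*If $Q\ge C$ and the minimum is $\Gamma(C)$, the recursion of Corollary 1 attains this order.*

*(ii) For a single site, that is, a central controller, and $B>0$,*

$$\mathrm{Gap}^\star\asymp\min\{TV,\ \Gamma(B)\}.$$

*Proof.* In (i), fix $L\le D$ and spread weight uniformly over the images of one $L$-edge shortest path under the automorphisms of $\mathcal G$. This loads all edges equally, so $N(L)=C/L$. Thus $S_L=C$ for $L\le D$, and $S_L=0$ for $L>D$. In (ii), $S_L=B$ for all $L$.

Whenever $S_L=X$ and $L\le T$,

$$E_L\asymp\frac{\Lambda X^2T}{(Q+X)L}+\Lambda X\sqrt{T/L}.$$

The least $L\geq 1$ at which the right side is at most $LV$ is of order $\Gamma(X)/V$. Theorem 3 now gives both rates.

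For the last claim in (i), use (18) with $\theta=\max\{C/Q,(\Lambda C/(TV))^{1/3}\}$. This is at most one because $Q\ge C$ and $\Gamma(C)\le TV$. ∎

**Remark 2.** In (i), take $\Lambda=c_e=1$ and $D\ge\sqrt T$. Let the variation per edge be $V/C=T^\beta$ with $\beta\in[0,1]$, and let the buffer per edge be $q=Q/C$. The optimal gap per edge is then of order

$$T^\beta+\frac{T^{(1+\beta)/2}}{\sqrt{1+q}}+T^{(1+\beta)/3}.$$

A central controller attains the first term with no buffer at all. The cost-delay tradeoff in the second term is therefore caused entirely by locality. The third term is the part of the price that no buffer removes. Local policies match the central one exactly when $\beta\ge1/2$ and $1+q=\Omega(T^{1-\beta})$.

**Remark 3.** Part (ii) addresses the offline benchmark raised in [1, Sec. III-C]. With $\Lambda=1$, $V\ge1$ and $Q=\infty$, a sublinear gap is possible if and only if $V=o(T)$ and $B=o(T/\sqrt V)$. For $B\asymp T$ the gap is at least linear even at constant variation, in line with the impossibility results of [9], [22].

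## V. Concluding Remarks

The minimax gap of local online resource allocation equals the variation of the data times a coordination radius, up to absolute constants. The graph enters through a single linear program. Its edge lengths define the optimal algorithm, and its path packing defines the hardest inputs.

The result has three limitations. On general graphs, SSP is tuned to $T$ and $V$ and places no limit on message size or local computation, although the recursion of Corollary 1 needs neither tuning nor long messages. Variation is measured on the data, which is in general incomparable with the path length of minimizers in [1], [6]. Finally, the lower bound uses linear costs, so strongly convex costs may allow smaller gaps.

## Appendix

Two lemmas precede the proofs. The first compares a finite buffer with any bounded reference sequence.

**Lemma 1.** *Let $q_1=0$, $q_{t+1}=\min\{h,[q_t+g_t]^+\}$ and $o_t=[q_t+g_t-h]^+$. Suppose that $g_t\le H_{t+1}-H_t+e_t$, where $H_t\in[0,h]$ and $e_t\ge0$. Then*

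$$\sum_{t\le T}o_t+q_{T+1}\le h+\sum_{t\le T}e_t.$$

*Proof.* Since $0\le H_{t+1}\le h$,

$$o_t+[q_{t+1}-H_{t+1}]^+=[q_t+g_t-H_{t+1}]^+\le[q_t-H_t]^++e_t.$$

Sum over $t$. ∎

For the second lemma, write $\mathbf r_\tau:=\mathbf r(\mathbf z_\tau)$, $\boldsymbol\Delta_\tau:=\boldsymbol\lambda_{\tau+1}-\boldsymbol\lambda_\tau$ and $\epsilon_\tau^{a,j}:=[\lambda_\tau^{a,j}+\mu_ar_\tau^{a,j}-\Lambda]^+/\mu_a$. Identify $\mathbf u\in\mathcal X$ with the vector in which all copies of link $a$ equal $u^a$, so that $\mathbf r(\mathbf u)=\mathbf 0$. Define

$$\Psi_\tau(\mathbf u):=2\|\mathbf z_\tau-\mathbf u\|_\mu^2+\sum_{a,j}\Big(\frac{(\lambda_{\tau+1}^{a,j})^2+(\Delta_\tau^{a,j})^2}{2\mu_a}-\Delta_\tau^{a,j}r_\tau^{a,j}\Big).$$

**Lemma 2.** *We have $\Psi_\tau\ge0$. For $\tau$ in frame $k$, any $\mathbf u\in\mathcal X$, and any $\boldsymbol\sigma$ with $|\sigma^i|\le B^i/L$,*

$$F_k(\mathbf z_\tau,\mathbf s_\tau)+\Lambda\|\boldsymbol\epsilon_\tau\|_1\le F_k(\mathbf u,\boldsymbol\sigma)+\boldsymbol\pi_k^\top(\boldsymbol\sigma-\mathbf s_\tau)+\Psi_{\tau-1}(\mathbf u)-\Psi_\tau(\mathbf u).\tag{20}$$

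*Proof.* Each copy occurs in at most two residuals. Hence, for every vector $\boldsymbol\zeta$,

$$\sum_{a,j}\frac{\mu_a}2\,r^{a,j}(\boldsymbol\zeta)^2\le2\|\boldsymbol\zeta\|_\mu^2.\tag{21}$$

Nonnegativity follows from $\Delta^2/(2\mu)-\Delta r\ge-\mu r^2/2$ and (21) with $\boldsymbol\zeta=\mathbf z_\tau-\mathbf u$.

The objective in (11) is a convex function plus $2\|\mathbf z-\mathbf z_{\tau-1}\|_\mu^2$. Its value at $(\mathbf u,\boldsymbol\sigma)$ therefore exceeds its minimum by at least $2\|\mathbf z_\tau-\mathbf u\|_\mu^2$. That is,

$$\begin{aligned}F_k(\mathbf z_\tau,\mathbf s_\tau)\le{}&F_k(\mathbf u,\boldsymbol\sigma)+\boldsymbol\pi_k^\top(\boldsymbol\sigma-\mathbf s_\tau)-(2\boldsymbol\lambda_\tau-\boldsymbol\lambda_{\tau-1})^\top\mathbf r_\tau\\&+2\|\mathbf z_{\tau-1}-\mathbf u\|_\mu^2-2\|\mathbf z_\tau-\mathbf u\|_\mu^2-2\|\mathbf z_\tau-\mathbf z_{\tau-1}\|_\mu^2.\end{aligned}$$

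In each coordinate $(a,j)$,

$$-(2\lambda_\tau-\lambda_{\tau-1})r_\tau=-\lambda_{\tau+1}r_\tau+\Delta_\tau r_\tau-\Delta_{\tau-1}r_{\tau-1}-\Delta_{\tau-1}(r_\tau-r_{\tau-1}).$$

Checking the three cases of the projection (12) gives

$$\lambda_{\tau+1}r_\tau=\frac{\lambda_{\tau+1}\Delta_\tau}{\mu}+\Lambda\epsilon_\tau=\frac{\lambda_{\tau+1}^2-\lambda_\tau^2+\Delta_\tau^2}{2\mu}+\Lambda\epsilon_\tau.$$

Moreover,

$$-\Delta_{\tau-1}(r_\tau-r_{\tau-1})\le\frac{\Delta_{\tau-1}^2}{2\mu}+\frac\mu2(r_\tau-r_{\tau-1})^2.$$

By (21), the last terms sum to at most $2\|\mathbf z_\tau-\mathbf z_{\tau-1}\|_\mu^2$. Substitution yields (20). ∎

### A. Proof of Theorem 1

*Locality.* Consider any path from $u$ to $v$, and put $j:=\lfloor d(u,v)/L\rfloor$. Cut the path where its distance from $u$ first reaches $L,2L,\dots,jL$. This gives $j$ edge-disjoint $L$-far paths. By (9), the sum of $n_e$ along the whole path is at least $jm$.

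In (11)–(13), a block depends only on its own data, its own past, and earlier iterates of adjacent copies. Influence thus needs $n_e$ iterations to cross edge $e$. By induction, the iterates of $v$ up to $\tau=km$ involve the data of $u$ only through frames $k'\le k-j$.

Let $t=(k-1)L+1$ be the first slot of frame $k$. For such $k'$, either $t_{k'}=0$ or

$$t_{k'}\le t-(j+1)L\le t-\max\{1,d(u,v)\}.$$

Hence (3) holds, and $v$ can compute its flows by simulating the recursion on relayed data. The backlog bound is $\sum_ih^i=S/\theta$.

*Summing over frames.* Let $\ell_k\le L$ be the length of frame $k$. Take any comparators $(\mathbf u_k,\boldsymbol\sigma_k)$ allowed in Lemma 2, and let $J$ be the number of maximal runs on which $\mathbf u_k$ is constant. Both $\Psi_0(\mathbf u)$ and $\Psi_\tau(\mathbf u')-\Psi_\tau(\mathbf u)$ are at most

$$2\sum_{a\text{ crossing}}\mu_a(n_a+1)(\bar x^a)^2\le4\theta\Lambda Mm/L.$$

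Average (20) over frame $k$, use the convexity of $F_k$, multiply by $\ell_k$, and sum over $k$. In the last frame, $\Psi\ge0$ allows us to drop the final potential and raise the weight of the initial one to $L/m$. Writing $\bar{\boldsymbol\epsilon}_k$ for the frame average of $\boldsymbol\epsilon_\tau$, we get

$$\sum_k\ell_k\big(F_k(\bar{\mathbf z}_k,\bar{\mathbf s}_k)+\Lambda\|\bar{\boldsymbol\epsilon}_k\|_1\big)\le\sum_k\ell_k\big(F_k(\mathbf u_k,\boldsymbol\sigma_k)+\boldsymbol\pi_k^\top(\boldsymbol\sigma_k-\bar{\mathbf s}_k)\big)+4\theta\Lambda MJ.\tag{22}$$

*Storage prices.* Let $\chi_k^i:=[\pi_k^i+\gamma_i\bar s_k^i-\Lambda]^+/\gamma_i$. By (13), $(\pi_{k+1}^i)^2+2\Lambda\gamma_i\chi_k^i\le(\pi_k^i+\gamma_i\bar s_k^i)^2$. Since $|\bar s_k^i|\le B^i/L$,

$$\Lambda\chi_k^i-\pi_k^i\bar s_k^i\le\frac{(\pi_k^i)^2-(\pi_{k+1}^i)^2}{2\gamma_i}+\frac{\theta\Lambda B^i}{2L}.$$

The same weighted summation, with $\boldsymbol\pi_1=\mathbf 0$, gives

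$$\sum_k\ell_k\big(\Lambda\|\boldsymbol\chi_k\|_1-\boldsymbol\pi_k^\top\bar{\mathbf s}_k\big)\le\tfrac12\theta\Lambda\|\mathbf B\|_1K.\tag{23}$$

*Physical queues.* Let $\beta_k^i$ be the expression inside $[\cdot]^+$ in (10), evaluated at $(\bar{\mathbf z}_k,\bar{\mathbf s}_k)$. For $t$ in frame $k$,

$$(\mathbf A\mathbf x_t+\mathbf b_t)^i=\beta_k^i+\bar s_k^i+\sum_{a\text{ into }i}\sum_jr^{a,j}(\bar{\mathbf z}_k)+b_t^i-b_{t_k}^i.$$

Define

$$\hat H_k^i:=\frac{L\pi_k^i}{\gamma_i}+\frac Lm\sum_{a\text{ into }i}\sum_j\frac{\lambda_{(k-1)m+1}^{a,j}}{\mu_a}\ \in[0,h^i].$$

The updates imply $r_\tau^{a,j}\le\Delta_\tau^{a,j}/\mu_a+\epsilon_\tau^{a,j}$ and $\bar s_k^i\le(\pi_{k+1}^i-\pi_k^i)/\gamma_i+\chi_k^i$. Therefore

$$(\mathbf A\mathbf x_t+\mathbf b_t)^i\le\frac{\hat H_{k+1}^i-\hat H_k^i}{L}+e_t^i,\tag{24}$$

where

$$e_t^i:=[\beta_k^i]^++\chi_k^i+\sum_{a\text{ into }i}\sum_j\bar\epsilon_k^{a,j}+|b_t^i-b_{t_k}^i|.$$

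Apply Lemma 1, with $H_t$ interpolating the values $\hat H_k^i$ linearly. The overflow plus the final backlog of queue $i$ is then at most $h^i+\sum_te_t^i$. With zero buffers, (24) directly bounds the overflow by $Th^i/L+\sum_te_t^i$. This is the only difference between the two cases.

For $t$ in frame $k$, let $\rho_t:=\sum_a\|f_t^a-f_{t_k}^a\|_\infty+\Lambda\|\mathbf b_t-\mathbf b_{t_k}\|_1$. Since $t-t_k<2L$, we have $\sum_t\rho_t\le2LV_T$. Also,

$$f_t(\mathbf x_t)+\Lambda\sum_ie_t^i\le F_k(\bar{\mathbf z}_k,\bar{\mathbf s}_k)+\Lambda\|\bar{\boldsymbol\epsilon}_k\|_1+\Lambda\|\boldsymbol\chi_k\|_1+\rho_t.$$

Together with (22) and (23), this proves

$$\mathrm{Cost}\le\sum_k\ell_k\big(F_k(\mathbf u_k,\boldsymbol\sigma_k)+\boldsymbol\pi_k^\top\boldsymbol\sigma_k\big)+\sum_t\rho_t+\theta\Lambda\big(4MJ+\tfrac12\|\mathbf B\|_1K\big)+\frac{\Lambda S}\theta.\tag{25}$$

*Choice of comparator.* Take an optimal offline schedule. Its final backlog can be moved to overflow at no cost, so assume that it is zero. Let $\mathbf y_k$ be its backlog at the start of frame $k$, and let $\mathbf u_k$ be its average flow in that frame. Set $\boldsymbol\sigma_k:=(\mathbf y_{k+1}-\mathbf y_k)/L$ for $k<K$, and $\boldsymbol\sigma_K:=\mathbf 0$.

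By (1), the average of $\mathbf A\mathbf u_k+\mathbf b_t-\boldsymbol\sigma_k$ over frame $k$ is at most the average offline overflow. Convexity then gives

$$\sum_k\ell_kF_k(\mathbf u_k,\boldsymbol\sigma_k)\le\mathrm{OPT}+\sum_t\rho_t.$$

Since $\boldsymbol\pi_1=\mathbf 0$ and $|\pi_k^i-\pi_{k-1}^i|\le\theta\Lambda$, summation by parts gives

$$\sum_k\ell_k\boldsymbol\pi_k^\top\boldsymbol\sigma_k=\sum_{k=2}^{K-1}(\boldsymbol\pi_k-\boldsymbol\pi_{k-1})^\top(\mathbf y_K-\mathbf y_k)\le\theta\Lambda\|\mathbf B\|_1K.$$

Substituting both bounds and $J\le K$ into (25) yields (15). ∎

### B. Proof of Theorem 2

We construct random inputs with $V_T\le V$ on every realization. A lower bound on the expected gap then holds for at least one fixed input.

For the bound $V/2$, take one queue with no arrivals and an exit of capacity one. Let $f_0=0$ and $f_t(x)=(V/T)|x-\zeta_t|$, where the $\zeta_t$ are independent and uniform on $\{0,1\}$. Every policy has expected cost $V/2$, while $\mathrm{OPT}=0$.

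The proof of (16) combines two known ideas. One is to split the data between distant sites, as in [18]. The other is that trading cannot profit from a martingale price [17]. Here each of two sites sees only its own part of the next price increment. Every local decision is then made at a fair price, while the benchmark profits from the difference between the two parts.

*The value process.* Use frames of length $R\in\{L,2L\}$. There are at most $2T/L$ of them. Fix $\delta\in(0,\Lambda/8]$ and $\kappa\in\{0,64\delta^2/\Lambda^2\}$, where $\kappa=0$ is allowed only if $\delta\le(\Lambda/12)\sqrt{L/T}$. Let $\xi_k,\eta_k$ be independent uniform signs.

Starting from $p_0=\Lambda/2$, put $Y_k:=p_{(k-1)R}-\Lambda/2$. Let $\delta_k:=\delta$ if $|Y_k|\le\Lambda/4$, and $\delta_k:=0$ otherwise. For $t=(k-1)R+j$ with $1\le j\le R$, define

$$p_t:=\frac\Lambda2+\Big(1-\frac{\kappa j}R\Big)Y_k+\delta_k(\xi_k+\eta_k).\tag{26}$$

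By induction, $p_t\in[0,\Lambda]$ and $\mathbb Ep_t=\Lambda/2$. Moreover, $\mathbb EY_{k+1}^2\le(1-\kappa)\mathbb EY_k^2+2\delta^2$. For either choice of $\kappa$, this implies $\mathbb EY_k^2\le\Lambda^2/32$. Chebyshev's inequality then gives $\mathbb E\delta_k\ge\delta/2$.

*Two components.* Each component receives a constant load $\phi$ per slot. Its exits have linear costs, with price $\Lambda/2$ in slot $0$. All other links are free.

- A **space component** uses $R=L$ and an $L$-far path. It has one queue at each site of the path, joined by forward links of capacity $\phi$. The load arrives at the first queue. The first and last queues have exits of capacity $\phi$, with prices $p_t-\delta_k\eta_k$ and $p_t-\delta_k\xi_k$, respectively.
- A **time component** uses $R=2L$ and one queue, with offline buffer $B$ and load $\phi=B/L$. Its exit has capacity $2\phi$. The price is $p_t-\delta_k\eta_k$ in the first $L$ slots of a frame, and $p_t$ in the remaining slots.

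During one frame, including the step into it, a price jumps by at most $2\delta$ in total and drifts by at most $\kappa\Lambda/2\le4\delta$. The exits of a component have total capacity $2\phi$. Each component therefore contributes at most $24\delta\phi T/L$ to $V_T$.

*Offline cost.* In a space component, send the load to the cheaper exit in every slot. This needs no backlog. Since $\mathbb E\max\{\xi_k,\eta_k\}=1/2$, its expected cost is at most $\phi\Lambda T/2-\phi\delta T/4$.

In a time component, serving on arrival costs $\phi\Lambda T/2$ in expectation. In each complete frame with $\eta_k=-1$, delay the load of the first half by $L$ slots. This needs backlog $\phi L=B$, and it changes the price paid by $-\kappa Y_k/2-\delta_k$. Since $\mathbb EY_k=0$, the expected saving per complete frame is at least $\phi L\delta/4$. There are at least $T/(4L)$ complete frames.

For either component, the expected offline cost is thus at most

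$$\phi\Lambda T/2-\phi\delta T/16.\tag{27}$$

*Online cost.* By (26), the price $p_t-\delta_k\eta_k$ does not involve $\eta_k$. Nor does any flow served at that price. In a space component this follows from (3), because frame-$k$ data from the other end cannot arrive before the frame is over. In a time component it follows from causality. The same holds with $\xi_k$ in place of $\eta_k$ at the far exit. Hence every exit $a$ has expected cost $\mathbb E[p_tx_t^a]$ in slot $t$.

Let $W_t$, $X_t$ and $O_t$ be the total backlog, exit flow and overflow of the component. By (1), $X_t+O_t\ge\phi+W_t-W_{t+1}$. Since $0\le p_t\le\Lambda$ and $W_1=0$, the expected online cost is at least

$$\mathbb E\Big[\sum_{t=1}^Tp_t(\phi+W_t-W_{t+1})+p_TW_{T+1}\Big]=\frac{\phi\Lambda T}2+\sum_{t=1}^T\mathbb E\big[W_t(p_t-p_{t-1})\big].\tag{28}$$

The increment $p_t-p_{t-1}$ equals $-\kappa Y_k/R$, plus $\delta_k(\xi_k+\eta_k)$ if $t$ is the first slot of frame $k$. In that slot $\delta_kW_t$ is independent of the two signs, so this extra term contributes zero. As $|Y_k|\le\Lambda/2$, the last sum in (28) is at least $-\frac{\kappa\Lambda}{2L}\sum_t\mathbb EW_t$.

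*Choice of parameters.* Take components of one type, with disjoint queues, independent value processes and total load $\Phi>0$. If the time-average expected backlog is at most $Q$, then (27) and (28) give

$$\mathbb E[\mathrm{Gap}]\ge\frac{\Phi\delta T}{16}-\frac{\kappa\Lambda QT}{2L},$$

where the last term is absent if $\kappa=0$. Put

$$\vartheta:=\min\Big\{1,\ \frac{L\Phi}Q+\sqrt{\frac LT}\Big\},\qquad\delta:=\min\Big\{\frac{\Lambda\vartheta}{2048},\ \frac{LV}{24\Phi T}\Big\}.$$

This choice ensures $V_T\le V$. There are two cases.

- If $\sqrt{L/T}\ge\vartheta/2$, then $\kappa=0$ is allowed, and we take it.
- Otherwise $L\Phi/Q\ge\vartheta/2$, so $\delta Q\le\Lambda L\Phi/1024$. With $\kappa=64\delta^2/\Lambda^2$, the subtracted term is at most $\Phi\delta T/32$.

In both cases,

$$\mathbb E[\mathrm{Gap}]\ge\Phi\delta T/32\ge2^{-16}\min\{LV,\ \Lambda T\Phi\vartheta\}.\tag{29}$$

We may assume $S_L>0$, since otherwise (16) is trivial. If $N(L)\ge B/L$, place a space component on each path of an optimal packing in (7), with load $\phi_P$. The packing constraints make this a valid deployment. Otherwise use one time component. Either way $\Phi\ge S_L/(2L)$, so $\Lambda T\Phi\vartheta\ge E_L/4$, and (16) follows.

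Finally, let $B=0$ and $Q=\infty$, so that $\kappa=0$. Replace $W_t$ by the signed sum $\sum_{t'<t}(\phi-X_{t'})$. A component contributes at least $\Lambda[W_{T+1}]^+\ge p_TW_{T+1}$ to $\Lambda\,\mathrm{Fit}$, and the last sum in (28) is zero. The offline flows above are feasible in every slot. The same bounds therefore hold for $\mathrm{Reg}+\Lambda\,\mathrm{Fit}$. ∎

### C. Proof of Proposition 1

The upper bound is part of Theorem 3. The lower bound $V/2$ can be realized on any one exit after rescaling. As in the proof of Theorem 3, it remains to prove a lower bound of order $\min\{LV,E_L\}/\omega$ for each $L\le T/2$ with $N(L)>0$.

Orient the paths of an optimal packing in (7). Draw a partition with $\Delta=L/2$, and color its clusters red or blue, independently and uniformly. Let $U$ be the set of red sites whose ball of radius $L/(2\omega)$ lies in their own cluster. Let $U'$ be the set of blue sites. Then $d(U,U')\ge L':=\lceil L/(2\omega)\rceil$.

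The endpoints of an $L$-far path lie in different clusters. The path therefore runs from $U$ to $U'$ with probability at least $1/8$. Fix an outcome in which such paths have total weight at least $N(L)/8$. Scale their weights down to a total of $\Phi=N(L)/16$, so that they fit on the links of capacity $c_e/2$.

Let $\phi_v$ be the scaled weight of these paths that starts or ends at $v$. Each $v\in U$ receives arrivals $\phi_v$ per slot. The exit at $v$ has the convex cost

$$\mathrm{price}\cdot\min\{x,\phi_v\}+\Lambda[x-\phi_v]^+,$$

and all other links are free. Use a single value process, with $L'$ in place of $L$ and $R=L'$. The price is $p_t-\delta_k\eta_k$ on $U$, $p_t-\delta_k\xi_k$ on $U'$, and $\Lambda$ elsewhere.

This network has the properties of a space component that were used in Appendix B:

- the whole load can be served at either of the two prices in every slot;
- the variation is at most $24\delta\Phi T/L'$;
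- every exit has expected cost at least $\mathbb E[p_tx_t^a]$, because $d(U,U')\ge L'$.

Thus (29) holds with $L'$ in place of $L$. Since $L'\ge L/(2\omega)$ and $\Phi=N(L)/16$, its right side is at least $2^{-25}\min\{LV,E_L\}/\omega$. ∎
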